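# Counting Closed Walks with Identity-aware GNNs by Overwriting One Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity-aware Graph Neural Networks (ID-GNNs) let the node being embedded use a message function of its own. You, Gomes-Selman, Ying and Leskovec proved that a $K$-layer ID-GNN can output the numbers of closed walks of lengths $1,\dots,K$ at that node. Their proof builds states of growing dimension from shift matrices and bias vectors, and verifies them in an inductive lemma. Here we give a proof with one rule and one equation. The rule is that the $j$-th layer from the end overwrites coordinate $j$ of each message with the sender's color. Output coordinate $j$ is then the sum that defines the number of walks of length $j$. The depth, the affine messages and the sum aggregation of the original are all retained. One coordinate of the same network also shows that ID-GNNs are strictly more expressive than GIN.

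## 1 Introduction

Message passing Graph Neural Networks (GNNs) cannot separate graphs that the 1-Weisfeiler-Lehman (1-WL) test fails to separate, and the Graph Isomorphism Network (GIN) attains this limit (Xu et al. 2019). You et al. (2021) introduced ID-GNNs to pass the limit by coloring a single node, the root.

Their analysis has two results. Proposition 1 states that the identity-aware version of GIN is strictly more expressive than GIN. Proposition 2, the main technical result, states that $K$ layers can count the "cycles" of each length $j\le K$ that start and end at the root. Here a cycle may repeat nodes, so it is a closed walk. This is the quantity that their proof computes, and that they identify with the diagonal of the $j$-th power of the adjacency matrix.

The original proof keeps the number of walks of length $j$ in coordinate $j$ *after every layer*. Each layer lengthens every walk, so every count must then be moved to the next coordinate. This is the source of the shift matrices, the changing dimensions and the induction that couples the coordinates.

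**Present work.** Only the last layer needs to have the counts in the right places. We therefore leave each count in one coordinate throughout, and start it at the right time. The coordinates never interact, and each can be read off directly.

This note provides: **(1)** a one-equation proof of Proposition 2, which also covers the stronger two-endpoint Lemma 1 of You et al.; **(2)** a proof of Proposition 1 from a single coordinate of the same construction; **(3)** variants for selected lengths and for mean aggregation, by the same equation. No outside theorem is used.

## 2 Related Work

**Walk counting with a colored root.** The closest work is You et al. (2021). The idea of propagating the root's color by neighborhood sums is theirs, as is the observation that closed walks correspond to colored nodes of the computational graph. The nested sum we arrive at is the textbook expansion of an entry of a matrix power. Related propagation arguments count short paths from the root (Huang et al. 2023, Lemma D.2) and detect closed walks of one fixed length (Ganesan 2026). Southern et al. (2025, Appendix D) recover closed-walk encodings with node-marking networks. What we add is the overwriting schedule, which handles all lengths together at no more cost in proof than a single length.

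**Walks versus simple cycles.** Huang et al. (2023, Theorem 3.2 and Appendix C) pointed out that the original argument concerns walks, and proved that these networks cannot count simple cycles of length five or more at a node. Thus closed walks are the right reading of Proposition 2. Appendix A recalls a counterexample to the other reading.

**General characterizations.** Networks with marked nodes have also been characterized through homomorphism counts (Zhang et al. 2024) and through logic (Soeteman and ten Cate 2025). Those results are much broader, and we do not need them.

## 3 Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph, possibly with loops, with node features $\mathbf x_u$. A *walk of length $j$* from $u$ to $v$ is a sequence $u=u_0,u_1,\dots,u_j=v$ in which consecutive nodes are adjacent. It is *closed* if $u=v$.

To embed a root $v$, a $K$-layer ID-GNN works in the *ego network* $\mathcal G_v^{(K)}$, the subgraph induced by the nodes within distance $K$ of $v$. Write $\mathcal N(u)$ for the neighbors of $u$ in this subgraph. The *color* of a node $s$ is $\mathbb 1[s=v]$. Starting from $\mathbf h_u^{(0)}=\mathbf x_u$, layer $k=1,\dots,K$ computes

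$$
\begin{aligned}
\mathbf m_s^{(k)}&=\mathrm{Msg}^{(k)}_{\mathbb 1[s=v]}\big(\mathbf h_s^{(k-1)}\big),\\
\mathbf h_u^{(k)}&=\mathrm{Agg}^{(k)}\big(\{\mathbf m_s^{(k)}: s\in\mathcal N(u)\},\ \mathbf h_u^{(k-1)}\big),
\end{aligned}
\tag{1}
$$

where the braces denote a multiset. The embedding of $v$ is $\mathbf h_v^{(K)}$.

A GIN layer, applied to the whole graph, is

$$
\mathbf h_u^{(k)}=\mathrm{MLP}^{(k)}\Big((1+\epsilon^{(k)})\,\mathbf h_u^{(k-1)}+\sum_{s\text{ adjacent to }u}\mathbf h_s^{(k-1)}\Big).
$$

Its identity-aware version, *ID-GIN*, is the instance of Eq. 1 in which each summand $\mathbf h_s^{(k-1)}$ is replaced by $\mathbf m_s^{(k)}$, with affine message functions. Both models represent a graph by pooling its node embeddings, for example by summing them.

## 4 Counting by Overwriting

### 4.1 The Construction

All messages lie in $\mathbb R^K$, and aggregation is the sum of the incoming messages. For a color $b\in\{0,1\}$, set

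$$
\mathrm{Msg}^{(k)}_b(\mathbf h)=\mathbf h\ \text{ with coordinate } K+1-k \text{ replaced by } b.
\tag{2}
$$

The input features are not needed, so the first layer uses the zero vector of $\mathbb R^K$ in place of $\mathbf h$. These maps are affine, and all their coefficients are $0$ or $1$.

### 4.2 Expressive Power: Theoretical Results

We keep the numbering of You et al. The two proofs are independent of each other.

**One coordinate separates ID-GIN from GIN.**

**Proposition 1.** *ID-GIN distinguishes every pair of graphs that GIN distinguishes, and also a pair that no GIN distinguishes.*

*Proof.* For the first claim we follow You et al. and let both message functions be the identity. ID-GIN then runs the given GIN on the ego network. The root's state after $k\le K$ layers depends only on the features within distance $k$ and the neighborhoods of nodes within distance $k-1$. The ego network retains these, so all embeddings agree with those of GIN.

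For the second claim, compare two disjoint triangles with a hexagon, with all features equal to $1$. Both graphs are 2-regular on six nodes. Every GIN layer therefore gives all twelve nodes a common state, and the pooled outputs agree.

Now keep only coordinate 3 of Eq. 2 with $K=3$: the first message is the sender's color, and the next two messages are the sender's state. This is an ID-GIN with $\epsilon^{(k)}=-1$ and MLPs that act as the identity on nonnegative numbers. Its output at $v$ is

$$
\sum_{u_1\in\mathcal N(v)}\ \sum_{u_2\in\mathcal N(u_1)}\ \sum_{u_3\in\mathcal N(u_2)}\mathbb 1[u_3=v],
$$

which is $2$ in a triangle and $0$ in the hexagon. (If $\epsilon^{(k)}$ is fixed at $0$, the same messages give $15$ and $13$.) The pooled sums differ. ∎

**$K$ coordinates count the walks of all lengths up to $K$.** This is the main result.

**Proposition 2.** *For every $K\ge1$ there is a $K$-layer ID-GNN, with affine messages and sum aggregation, that has the following property. For every graph with arbitrary features, every root $v$, every $u\in\mathcal G_v^{(K)}$ and every $j=1,\dots,K$, the coordinate $\mathbf h_u^{(K)}[j]$ is the number of walks of length $j$ from $u$ to $v$ in $\mathcal G$. In particular, $\mathbf h_v^{(K)}[j]$ is the number of closed walks of length $j$ at $v$.*

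*Proof.* Use Eq. 2. Coordinate $j$ of a message is the sender's color in layer $K+1-j$, and is copied from the sender's state in every later layer. Writing out the last $j$ aggregations gives

$$
\mathbf h_u^{(K)}[j]=\sum_{u_1\in\mathcal N(u)}\ \sum_{u_2\in\mathcal N(u_1)}\cdots\sum_{u_j\in\mathcal N(u_{j-1})}\mathbb 1[u_j=v].
\tag{3}
$$

By definition, the right side counts the walks of length $j$ from $u$ to $v$ in the ego network. Every such walk in $\mathcal G$ lies there, since its nodes are within distance $j\le K$ of $v$. ∎

### 4.3 Expressive Power: Case Studies

**Clustering coefficients and distances.** The applications of You et al. follow as before. In a loopless graph, $\mathbf h_v^{(K)}[2]$ is the degree of $v$, and $\mathbf h_v^{(K)}[3]$ is twice the number of triangles at $v$. For $K\ge3$, these determine the clustering coefficient. For $u\ne v$ in the ego network, the distance from $u$ to $v$ is the least $j$ with $\mathbf h_u^{(K)}[j]>0$.

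**Selected lengths.** Since the coordinates do not interact, any of them can be deleted. The counts for a set of lengths $J\subseteq\{1,\dots,K\}$ thus need width only $|J|$ in every layer.

**Mean aggregation.** Suppose $v$ is not isolated, and replace sums by means. Each sum in Eq. 3 becomes an average, so a closed walk $u_0,\dots,u_j$ at $v$ receives weight $\prod_{i=0}^{j-1}1/|\mathcal N(u_i)|$. Its nodes are within distance $\lfloor j/2\rfloor\le K-1$ of $v$, so they have the same degrees as in $\mathcal G$. Hence $\mathbf h_v^{(K)}[j]$ is the probability that simple random walk from $v$ is back at $v$ after $j$ steps.

### 4.4 Comparison with the Original Proof

| | You et al. (2021) | This note |
|---|---|---|
| Hidden dimensions | $1,2,\dots,K$ | $K$ throughout |
| Message rule | rectangular shift matrix plus bias | overwrite one coordinate |
| Coordinates | coordinate $j$ is fed by coordinate $j-1$ | independent |
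| Claim about intermediate layers | an invariant for all nodes and lengths | none |
| Verification | auxiliary lemma, base case and inductive step | substitution, giving Eq. 3 |
| Restriction to the ego network | implicit | checked |

The original proof is already elementary, and the counting principle is the same in both. Indeed, after $k$ layers their coordinate $i$ equals our coordinate $K-k+i$. The simplification is that the counts no longer move, which removes both the matrices that moved them and the lemma that tracked them.

## 5 Conclusion

An ID-GNN counts closed walks of length $j$ by writing the root indicator into a coordinate and summing it over neighborhoods in the last $j$ layers. Giving each length its own coordinate proves the counting result of You et al. at the original depth, with one network for all graphs and roots.

## Appendix A: Proposition 2 Does Not Extend to Simple Cycles

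No ID-GNN computes the number of simple 5-cycles through the root on all graphs. This result is due to Huang et al. (2023), and a pair of graphs of the form below also appears in Egressy et al. (2024, Appendix A.3). It is not used in the proofs above.

Form one graph by joining a new node $v$ to every node of a hexagon. Form another by joining $v$ to every node of two disjoint triangles. Give all nodes the same feature and take $v$ as the root, so that each ego network is the whole graph.

In both graphs, the root has six uncolored neighbors, and every other node is adjacent to the root and to two uncolored nodes. By induction on the layer in Eq. 1, the two roots always share one state, and the twelve other nodes share another. The two roots therefore receive the same embedding.

A simple 5-cycle through $v$ corresponds to a path on four nodes that avoids $v$. The hexagon has six such paths, and the two triangles have none. ∎
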